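# One Curved Set Suffices: Bounded Regret and Linear Convergence of the Conic Blackwell Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conic Blackwell Algorithm⁺ (CBA⁺) of Grand-Clément and Kroer solves convex-concave saddle-point problems without step sizes. Its known rate is $O(1/\sqrt T)$, yet it outperforms $O(1/T)$ methods on distributionally robust problems. We show that the unmodified algorithm exploits curvature, and that curvature for one player is enough. If the objective is smooth and one player has an active ellipsoidal constraint, or any other source of quadratic growth, then both players have bounded regret, the iterates converge, and the duality gap is $O(1/T)$. With alternation and a regular saddle point, the iterates converge linearly from every starting point, and linear averaging has gap $O(1/T^2)$. We also determine the exact rate of simultaneous play under weaker curvature, and we show that the uniform $O(1/\sqrt T)$ guarantee does not survive alternation. The upper bounds hold for Regret Matching⁺ as well.

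## 1 Introduction

This paper concerns first-order methods for the *saddle-point problem* (SPP)

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1}$$

with compact convex sets $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$ and a smooth convex-concave $F$. Our guiding example is distributionally robust optimization (DRO). There $y$ reweights a sample, $\mathcal Y$ is an ellipsoidal confidence region, and $F$ is linear in $y$ but not in $x$.

**The conic Blackwell algorithm.** Grand-Clément and Kroer [14, 15] built CBA⁺ from Blackwell approachability [5] and the conic reduction of [1]. It carries Regret Matching⁺ (RM⁺, [25]) from the simplex to general convex sets. They proved an $O(1/\sqrt T)$ rate for simultaneous updates. Their DRO experiments used alternation and linear averaging, and CBA⁺ converged much faster than optimistic methods with $O(1/T)$ guarantees. They left open why it performs so well, whether strong convex-concavity can give faster rates, and what alternation does. The journal version [15] analyzes alternation under a linearity assumption on $F$. Recent work extends the construction to other norms and to unbounded domains [16, 18]. To our knowledge, none of this work improves the $O(1/\sqrt T)$ rate of CBA⁺ on (1).

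**Faster variants of regret matching.** Known $O(1/T)$ rates in this family modify the algorithm, by adding predictions or extragradient steps together with a stabilizing device [9, 12, 23, 24, 29]. Linear last-iterate rates in matrix games have been studied for such variants, both with restarts [8] and through the step size selected by the limiting regret vector [20]. For unmodified RM⁺, there are convergence results for games regularized on both sides [21], and for potential games and minimization [3, 10].

**Curvature.** Strongly convex sets speed up Follow-the-Leader and Frank–Wolfe methods, including in games [2, 13, 17]. Partial curvature of the objective gives local linear convergence of gradient descent-ascent with small step sizes [27]. These analyses do not apply to CBA⁺. Its two implicit step sizes are produced independently by the two players. A priori they could tend to zero, become unbalanced, or stop at the boundary of the stable region.

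**Our contributions.** We assume that the payoff of one player falls off like $\|y-y^*\|^p$ away from a saddle point. For $p=2$ this covers active ellipsoidal and Kullback–Leibler constraints, as well as strong concavity. The other player needs no curvature.

- For $p=2$, both regrets are bounded by an explicit constant. The duality gap is $O(1/T)$ and the iterates converge, with or without alternation (Theorem 3.1).
- For $p=2$, with alternation and a regular saddle point, the iterates converge linearly from every starting point. Linear averaging then has gap $O(1/T^2)$ (Theorem 3.3). This applies to the robust logistic regression model of [14] (Corollary 4.1).
- For $p>2$ the gap is $O(T^{-p/(2p-2)})$, and this exponent is exact for simultaneous updates (Theorems 3.1 and 3.4).
- Alternating CBA⁺ has no uniform rate, even on well-conditioned problems in one dimension per player. A logarithmic dependence on the first nonzero regret vector is necessary (Theorem 3.4).

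Two facts drive the upper bounds. First, because the game is zero-sum, the norms of the two players' regret vectors are comparable. Curvature on one side therefore controls both. Second, under alternation the only possible marginal eigenvalue of the local dynamics is $-1$. The implicit step sizes can approach it only from the unstable side, which rules out slow convergence.

We close with a note on accelerated methods. With strong concavity and known constants, specialized algorithms achieve $\tilde O(1/T^2)$ uniformly over the problem class [26]. We do not improve that oracle complexity, and the constants in our linear rate depend on the trajectory. Our results concern an algorithm that is given no information about smoothness or curvature.

## 2 Game setup and Blackwell approachability

All norms are Euclidean, $\log^+=\max\{\log,0\}$, and $\mathcal N_{\mathcal X}(x)$ is the normal cone of $\mathcal X$ at $x$. Throughout, $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is differentiable and, for some $L>0$:

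- $\nabla F$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$;
- for $x\in\mathcal X$ and $y\in\mathcal Y$, the functions $F(\cdot,y)$ and $-F(x,\cdot)$ are convex with $L$-Lipschitz gradients on $\mathbb R^n$ and $\mathbb R^m$.

Let $\Omega=\max F-\min F$ over $\mathcal X\times\mathcal Y$, and let
$$\operatorname{Gap}(x,y)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$

**The update.** Let $a(x)=(1,x)$ and $\mathcal C=\{\lambda a(x):\lambda\ge0,\ x\in\mathcal X\}$, and let $\pi_{\mathcal C}$ be the projection onto $\mathcal C$. A player holds a decision $x$ and a regret vector $u=\lambda a(x)$. On observing a loss $f$, the player computes

$$u^+=\pi_{\mathcal C}\big(u+(\langle f,x\rangle,-f)\big)=\lambda^+a(x^+)\tag{2}$$

and moves to $x^+$. If $u^+=0$, then $x^+=x$.

**Repeated game framework.** Start from any $(x_1,y_1)\in\mathcal X\times\mathcal Y$, with regret vectors $u_1=0$ and $w_1=0$. At iteration $t$, the two players apply (2) on their own sets with losses $f_t$ and $-g_t$, where
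$$f_t=\nabla_xF(x_t,y_t),\qquad g_t=\nabla_yF(x_{t+\sigma},y_t).$$
The updates are *simultaneous* if $\sigma=0$ and *alternating* if $\sigma=1$. The output is the linear average
$$(\bar x_T,\bar y_T)=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,(x_t,y_t).$$
The regrets are $\max_{x\in\mathcal X}\sum_{t\le T}\langle f_t,x_t-x\rangle$ and $\max_{y\in\mathcal Y}\sum_{t\le T}\langle g_t,y-y_t\rangle$.

We write $r_t=\|u_t\|$ and $s_t=\|w_t\|$. Both sequences are nondecreasing (Lemma A.1). Let $\rho$ be the smallest positive value taken by either, with $\rho=\infty$ if there is none. Let $\alpha$ be the maximum of $\|a(\cdot)\|$ over the two decision sets. Unless a player starts at an exact best response, $\rho$ is fixed by the first iteration, and Lemma A.1 gives
$$\alpha\rho\ge\min\Big\{\max_{x\in\mathcal X}\langle f_1,x_1-x\rangle,\ \max_{y\in\mathcal Y}\langle g_1,y-y_1\rangle\Big\}.$$

**Details on CBA⁺ and RM⁺.** Rescale each decision set so that its largest element has norm one. Then (2) is CBA⁺ with uniform payoff weights, written with sums in place of averages and with the first payoff projected like the others. In this case $\alpha=\sqrt2$.

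Now let $\mathbf 1$ be the all-ones vector and $\Delta(n)$ the simplex. Take $\mathcal X=\sqrt n(\Delta(n)-\mathbf 1/n)\subset\mathbf 1^\perp$, and identify the added coordinate with the direction $\mathbf 1/\sqrt n$. The cone $\mathcal C$ becomes the nonnegative orthant and (2) becomes RM⁺. When both players use RM⁺, $\alpha=\sqrt{\max\{n,m\}}$.

## 3 Conic Blackwell algorithm under one-sided curvature

We assume that there are a saddle point $(x^*,y^*)$, an exponent $p\ge2$ and a constant $\mu>0$ such that

$$F(x^*,y^*)-F(x^*,y)\ge\mu\|y-y^*\|^p\qquad\text{for all }y\in\mathcal Y.\tag{G}$$

The point $x^*$ need not be unique. The roles of the players can be exchanged (Remark B.2). We write $f^*=\nabla_xF(x^*,y^*)$ and $g^*=\nabla_yF(x^*,y^*)$. Our first theorem is proved in Appendix A.

**Theorem 3.1.** *Assume (G), let $\sigma\in\{0,1\}$, and set*
$$\mathcal B_T=\Omega+L\Big(1+\log^+\frac L\rho\Big)+\Big(\frac{L^p}{\mu}\Big)^{\frac1{p-1}}T^{\frac{p-2}{2p-2}}.$$
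*There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $T\ge1$ both regrets are at most $C_\alpha\mathcal B_T$ and*
$$\operatorname{Gap}(\bar x_T,\bar y_T)\le C_\alpha\mathcal B_T/T.$$
*If $p=2$, then $\mathcal B_T$ does not depend on $T$, the sequence $(x_t,y_t)$ converges to a saddle point, and $\operatorname{Gap}(\bar x_T,\bar y_T)=o(1/T)$.*

For CBA⁺, $C_\alpha$ is an absolute constant. For a linear rate we add a nondegeneracy condition, stated through identifiable manifolds [11, 28].

**Definition 3.2.** The saddle point $(x^*,y^*)$ is *regular* if $F$ is $C^4$ near it and there are embedded $C^4$ manifolds $\mathcal M_x\subset\mathcal X$ and $\mathcal M_y\subset\mathcal Y$, containing $x^*$ and $y^*$, with two properties.

1. If $x^k\to x^*$ in $\mathcal X$, $n^k\in\mathcal N_{\mathcal X}(x^k)$ and $n^k\to-f^*$, then $x^k\in\mathcal M_x$ for large $k$. The same holds for $\mathcal Y$, $y^*$ and $\mathcal M_y$, with $g^*$ in place of $-f^*$.
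2. The restriction of $F$ to $\mathcal M_x\times\mathcal M_y$ has a nonsingular Hessian at its critical point $(x^*,y^*)$.

The first property holds when $x^*$ is an interior point. For a ball with $f^*\ne0$, it holds with $\mathcal M_x$ the sphere. For a polytope, it holds under strict complementarity, with $\mathcal M_x$ the relative interior of the active face [7]. Our main theorem is proved in Appendix B.

**Theorem 3.3.** *Assume (G) with $p=2$ at a regular saddle point, and let the updates alternate. For every starting point there are $C<\infty$ and $q\in(0,1)$ such that, for all $t,T\ge1$,*
$$\|(x_t,y_t)-(x^*,y^*)\|\le Cq^t,\qquad \operatorname{Gap}(\bar x_T,\bar y_T)\le C/T^2.$$

This also shows why the averaging scheme matters. Up to an exponentially small error, the uniform average differs from the saddle point by a fixed vector divided by $T$.

The next theorem, proved in Appendix C, shows that neither the exponent nor the logarithm in $\mathcal B_T$ can be improved in general.

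**Theorem 3.4.**

*(a) For every $p>2$ there are a bi-affine instance satisfying (G), a starting point and $c>0$ such that simultaneous CBA⁺ has $\operatorname{Gap}(\bar x_T,\bar y_T)\ge cT^{-p/(2p-2)}$ for all large $T$.*

*(b) For every $T\ge35$ there are intervals $\mathcal X,\mathcal Y\subset[-1,1]$, a starting point, and $F\in C^\infty(\mathbb R^2)$ with*
$$\nabla F(0)=0,\qquad\|\nabla^2F\|\le6,\qquad\partial^2_{xx}F\ge\tfrac18,\qquad\partial^2_{yy}F\le-\tfrac18,$$
*such that alternating CBA⁺ has $\operatorname{Gap}(\bar x_T,\bar y_T)\ge10^{-4}$ and $\log(1/\rho)=O(T)$.*

With gradients bounded by $G$, simultaneous CBA⁺ has gap $O(G/\sqrt T)$. Whether this persists under alternation is asked in [14, Section 4.1]. Part (b) shows that it does not persist as a uniform bound. The rate $O(1/\sqrt T)$ does hold on each fixed smooth instance and starting point (Remark A.5).

### 3.1 Decision sets with curvature

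An active uniformly convex constraint implies (G). The following standard argument is given in Appendix D.

**Lemma 3.5.** *Let $\mathcal Y=\{y\in\mathcal Y_0:h(y)\le\epsilon\}$, where $\mathcal Y_0$ and $h$ are convex and $\inf_{\mathcal Y_0}h<\epsilon$. Suppose that, for some $c>0$,*
$$h\big(\tfrac{y+y'}2\big)\le\tfrac12h(y)+\tfrac12h(y')-c\|y-y'\|^p\qquad\text{for all }y,y'\in\mathcal Y_0.$$
*If $F(x^*,y^*)<\sup_{\mathcal Y_0}F(x^*,\cdot)$, then (G) holds with exponent $p$.*

**Norm balls.** Take $\mathcal Y_0=\mathbb R^m$, so that the last condition reads $g^*\ne0$. Ellipsoids give $p=2$. An $\ell_b$ ball gives $p=2$ for $1<b\le2$, using $h=\|\cdot\|_b^2$. It gives $p=b$ for $2<b<\infty$, using $h=\|\cdot\|_b^b$.

**Confidence regions in the simplex.** Take $\mathcal Y_0=\Delta(m)$, and let $h$ be the squared distance or the Kullback–Leibler divergence to a positive nominal distribution. Both give $p=2$.

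**Simplex.** The simplex itself is not curved, but (G) holds with $p=2$ whenever $F(x^*,\cdot)$ is strongly concave. In particular, RM⁺ has bounded regret in a matrix game as soon as one of the two players is quadratically regularized.

## 4 Distributionally robust optimization

Consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\sum_{i=1}^my_i\ell_i(x),\qquad\mathcal Y=\{y:\langle\mathbf 1,y\rangle=1,\ \|y-y_0\|\le\epsilon\},\tag{3}$$

where $y_0\in\Delta(m)$, $\epsilon>0$, and $\mathcal Y$ lies in the relative interior of the simplex. Following [14], the second player runs CBA⁺ on the unit ball that parametrizes $\mathcal Y$. The next result is proved in Appendix D.

**Corollary 4.1.** *Let the losses $\ell_i$ be convex with Lipschitz gradients. Suppose that their values at some solution $x^*$ of (3) are not all equal.*

*(a) For any compact convex $\mathcal X$, CBA⁺ has bounded regrets, convergent iterates and gap $o(1/T)$, with or without alternation.*

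*(b) Suppose also that the losses are logistic, the feature vectors span $\mathbb R^n$, and $\mathcal X$ is a Euclidean ball. Assume that the unconstrained minimizer of the worst-case loss, if it exists, does not lie on the boundary of $\mathcal X$. Then alternating CBA⁺ converges linearly from every starting point, and its linear average has gap $O(1/T^2)$.*

For a given center, the boundary assumption excludes at most one radius.

## 5 Conclusion

CBA⁺ adapts to one-sided curvature without predictions, restarts or estimates of problem constants. On nondegenerate robust logistic regression, the configuration used in practice converges at rate $O(1/T^2)$, and its last iterate converges linearly. We leave open whether Theorem 3.3 holds for simultaneous updates, whether alternation improves the exponent when $p>2$, and whether the argument extends to counterfactual regret minimization.

## References

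[1] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.

[2] J. Abernethy, K. Lai, K. Levy, J.-K. Wang. Faster rates for convex-concave games. COLT, 2018.

[3] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, T. Sandholm. Convergence of regret matching in potential games and constrained optimization. Preprint, 2025.

[4] J. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT, 2020.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[6] N. Burch, M. Moravčík, M. Schmid. Revisiting CFR⁺ and alternating updates. JAIR, 2019.

[7] J. Burke, J. Moré. On the identification of active constraints. SIAM J. Numer. Anal., 1988.

[8] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. arXiv:2311.00676.

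[9] D. Chakrabarti, J. Grand-Clément, C. Kroer. Extensive-form game solving via Blackwell approachability on treeplexes. arXiv:2403.04680.

[10] P. Dewasurendra, S. Jayawardhana. Self-bounding regret matching⁺ in potential games and product-simplex optimization. arXiv:2608.17417.

[11] D. Drusvyatskiy, A. Lewis. Optimality, identifiability, and sensitivity. Math. Program., 2014.

[12] G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo. Regret matching⁺: (in)stability and fast convergence in games. NeurIPS, 2023.

[13] G. Gidel, T. Jebara, S. Lacoste-Julien. Frank–Wolfe algorithms for saddle point problems. AISTATS, 2017.

[14] J. Grand-Clément, C. Kroer. Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving. arXiv:2105.13203.

[15] J. Grand-Clément, C. Kroer. Solving optimization problems with Blackwell approachability. Math. Oper. Res., 2024.

[16] J. Grand-Clément, J. Kwon, F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531.

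[17] R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. JMLR, 2017.

[18] J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. arXiv:2612.35471.

[19] K. Levy. Online to offline conversions, universality and adaptive minibatch sizes. NeurIPS, 2017.

[20] B. Li, L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162; and Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410.

[21] L. Meng et al. Efficient last-iterate convergence algorithms in solving games. arXiv:2308.11256.

[22] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[23] A. D. Nguyen, I. Anagnostides, B. H. Zhang, T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.

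[24] M. Sullins, I. Kash. IR-PRM⁺ with previous-utility prediction: constant regret and best-iterate convergence. arXiv:2610.19016.

[25] O. Tammelin, N. Burch, M. Johanson, M. Bowling. Solving heads-up limit Texas hold'em. IJCAI, 2015.

[26] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. NeurIPS, 2019.

[27] G. Wang, L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275.

[28] S. Wright. Identifiable surfaces in constrained optimization. SIAM J. Control Optim., 1993.

[29] B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: bridging theory and practice in zero-sum games. arXiv:2510.04407.

## A Proof of Theorem 3.1

**Geometry of one step.** The first lemma collects properties of (2), several of which have known counterparts. Part (a) is the forcing argument of [14]. For monotonicity of the norm under RM⁺, see [29]. One-step improvement appears in [3, 6, 15], and [10] uses it to bound the regret vector of RM⁺ for a single objective.

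**Lemma A.1.** *In (2), let $r=\|u\|$, $r^+=\|u^+\|$ and $\gamma=\langle f,x-x^+\rangle$.*

*(a) $\langle f,x-z\rangle\le\langle u^+-u,a(z)\rangle$ for all $z\in\mathcal X$, with equality at $z=x^+$.*

*(b) The vector $n^+=\lambda x-f-\lambda^+x^+$ lies in $\mathcal N_{\mathcal X}(x^+)$, and $\lambda^+-\lambda=\langle f,x\rangle+\langle n^+,x^+\rangle$.*

*(c) $\|u^+-u\|^2\le(r^+)^2-r^2$ and $(r^+)^2\|x^+-x\|^2\le\alpha^4\big((r^+)^2-r^2\big)$.*

*(d) $r^+-r\le\gamma\le2\alpha(r^+-r)$.*

*Proof.* Let $v=(\langle f,x\rangle,-f)$, so that $\langle v,a(z)\rangle=\langle f,x-z\rangle$. By Moreau's decomposition, $u+v-u^+$ lies in the polar cone of $\mathcal C$ and is orthogonal to $u^+$. This gives the inequality in (a). Taking $z=x$ gives $\langle u^+-u,u\rangle\ge0$, which is the first claim in (c).

If $u^+=0$, then $u=0$ and $x^+=x$, and all remaining claims are immediate. Otherwise, orthogonality gives the equality in (a). Thus $x^+$ minimizes over $\mathcal X$ the affine function $\langle u^+-u,a(z)\rangle-\langle f,x-z\rangle$, with minimum value zero. This is (b).

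Let $\theta$ be the angle between $a(x)$ and $a(x^+)$. Part (a) at $z=x$ and at $z=x^+$ gives
$$r^+\cos\theta\ge r,\qquad\gamma=\|a(x^+)\|\,(r^+-r\cos\theta).$$
Hence $r^+-r\le\gamma\le\alpha(r^+-r^2/r^+)\le2\alpha(r^+-r)$. Finally,
$$\|x^+-x\|^2\le\|a(x)\|^2\|a(x^+)\|^2-\langle a(x),a(x^+)\rangle^2\le\alpha^4\sin^2\theta\le\alpha^4\big(1-r^2/(r^+)^2\big).\qquad\square$$

Define
$$N_t=r_t+s_t,\qquad M_T=\sum_{t=1}^T\big(\|x_{t+1}-x_t\|^2+\|y_{t+1}-y_t\|^2\big),\qquad E_T=\Omega+\tfrac L2M_T.$$
By (a), both regrets are at most $\alpha N_{T+1}$. By (c), the step at which a regret vector first becomes nonzero contributes at most $\alpha^4$ to $M_T$. Each later step of that player contributes at most $2\alpha^4\log(r^+/r)$. Therefore

$$E_T\le\Omega+\alpha^4L\big(1+2\log^+(N_{T+1}/\rho)\big).\tag{4}$$

**From regret vectors to the duality gap.** Let
$$\Phi_t(x,y)=\langle u_t,a(x)\rangle+\langle w_t,a(y)\rangle-\sigma F(x_t,y),\qquad\Gamma_T=\sum_{t=1}^T\big(F(x_t,y^*)-F(x^*,y_t)\big).$$

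**Lemma A.2.** *For all $(x,y)\in\mathcal X\times\mathcal Y$,*
$$F(x_t,y)-F(x,y_t)\le\Phi_{t+1}(x,y)-\Phi_t(x,y)+\tfrac L2\|x_{t+1}-x_t\|^2.\tag{5}$$
*Consequently $\Gamma_T\le\alpha N_{T+1}+E_T$ and $\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac2{T+1}(2\alpha N_{T+1}+E_T)$.*

*Proof.* Convexity, concavity and Lemma A.1(a) give
$$F(x_t,y_t)-F(x,y_t)\le\langle u_{t+1}-u_t,a(x)\rangle,$$
$$F(x_{t+\sigma},y)-F(x_{t+\sigma},y_t)\le\langle w_{t+1}-w_t,a(y)\rangle.$$
Since $\langle f_t,x_{t+1}-x_t\rangle\le0$, smoothness gives $F(x_{t+\sigma},y_t)-F(x_t,y_t)\le\frac L2\|x_{t+1}-x_t\|^2$. Adding these three inequalities yields (5), and summing (5) bounds $\Gamma_T$.

Now multiply (5) by $t$, sum, and apply Jensen's inequality:
$$\frac{T(T+1)}2\operatorname{Gap}(\bar x_T,\bar y_T)\le\max_{x,y}\sum_{t=1}^T(\Phi_{T+1}-\Phi_t)(x,y)+\frac L2\sum_{t=1}^Tt\|x_{t+1}-x_t\|^2.\tag{6}$$
Each term of the first sum is at most $2\alpha N_{T+1}+\Omega$, and the second sum is at most $TM_T$. $\square$

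**The two regret vectors are comparable.**

**Lemma A.3.** *We have $s_{T+1}\le2\alpha r_{T+1}+E_T$ and $r_{T+1}\le2\alpha s_{T+1}+E_T$.*

*Proof.* Let $\gamma_t^x=\langle f_t,x_t-x_{t+1}\rangle$ and $\gamma_t^y=\langle g_t,y_{t+1}-y_t\rangle$. Apply smoothness to the joint step if $\sigma=0$, and to the two half-steps if $\sigma=1$. In both cases
$$\big|F(x_{t+1},y_{t+1})-F(x_t,y_t)+\gamma_t^x-\gamma_t^y\big|\le\tfrac L2\big(\|x_{t+1}-x_t\|^2+\|y_{t+1}-y_t\|^2\big).$$
The values of $F$ telescope, so $|\sum_{t\le T}\gamma_t^x-\sum_{t\le T}\gamma_t^y|\le E_T$. By Lemma A.1(d), these two sums lie in $[r_{T+1},2\alpha r_{T+1}]$ and $[s_{T+1},2\alpha s_{T+1}]$. $\square$

**Curvature for one player controls the other.** The next step is a self-bounding argument, of the kind used for adaptive methods in smooth minimization [19].

**Lemma A.4.** *Let $V_T=\sum_{t\le T}\|f_t-f^*\|^2$. Under (G),*
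$$r_{T+1}\le2\Omega+2\alpha^2\sqrt{V_T},\qquad\sqrt{V_T}\le\sqrt{2L\Gamma_T}+L\,T^{\frac12-\frac1p}(\Gamma_T/\mu)^{\frac1p}.$$

*Proof.* Write $F^*=F(x^*,y^*)$ and $h_t=\langle f^*,x_t-x^*\rangle$. Then $0\le h_t\le F(x_t,y^*)-F^*\le\Omega$. By Lemma A.1(d),
$$\tfrac12r_{T+1}^2\le\sum_{t\le T}r_{t+1}\gamma_t^x=\sum_{t\le T}r_{t+1}(h_t-h_{t+1})+\sum_{t\le T}r_{t+1}\langle f_t-f^*,x_t-x_{t+1}\rangle.$$
The first sum on the right equals $\sum_{t\le T}(r_{t+1}-r_t)h_t-r_{T+1}h_{T+1}$, which is at most $\Omega r_{T+1}$. By Cauchy–Schwarz and Lemma A.1(c), the second is at most $\alpha^2r_{T+1}\sqrt{V_T}$. This proves the first claim.

A convex function $\phi$ on $\mathbb R^n$ with $L$-Lipschitz gradient satisfies [22, Theorem 2.1.5]
$$\|\nabla\phi(x)-\nabla\phi(x')\|^2\le2L\big(\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle\big).$$
Applying this to $F(\cdot,y^*)$ and using $h_t\ge0$ gives
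$$\|f_t-f^*\|\le\sqrt{2L\big(F(x_t,y^*)-F^*\big)}+L\|y_t-y^*\|.$$
The nonnegative quantities $F(x_t,y^*)-F^*$ and $F^*-F(x^*,y_t)$ each sum to at most $\Gamma_T$. By (G) and Hölder's inequality, $\sum_{t\le T}\|y_t-y^*\|^2\le T^{1-2/p}(\Gamma_T/\mu)^{2/p}$. The triangle inequality in $\mathbb R^T$ gives the second claim. $\square$

*Proof of Theorem 3.1.* Write $N=N_{T+1}$ and $E=E_T$, and let $b$ be the last term of $\mathcal B_T$. For $\varepsilon\in(0,1]$, Lemma A.4 and Young's inequality give $\sqrt{V_T}\le2\varepsilon\Gamma_T+(L+b)/\varepsilon$. Lemmas A.2–A.4 then give
$$N\le3\alpha r_{T+1}+E\le6\alpha\Omega+E+6\alpha^3\Big(2\varepsilon(\alpha N+E)+\frac{L+b}\varepsilon\Big).$$
Taking $\varepsilon=1/(24\alpha^4)$ yields
$$N\le15\alpha E+288\alpha^7(L+b).$$
Insert (4), and use $\log^+(N/\rho)\le\log^+(K/\rho)+N/K$ with $K=60\alpha^5L$. The resulting multiple of $N$ on the right is $N/2$. Hence $N$, and then $E$, are at most $\mathcal B_T$ times a constant depending only on $\alpha$. The regret and gap bounds follow.

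Now let $p=2$. Then $r_t$ and $s_t$ have finite limits $r_\infty$ and $s_\infty$, and $M_T$ is bounded. So the increments of $x_t$ and $y_t$ tend to zero, as do those of $u_t$ and $w_t$ by Lemma A.1(c). Passing to the limit in Lemma A.1(a) shows that every cluster point of $(x_t,y_t)$ is a saddle point. Fix one, $(x^\circ,y^\circ)$.

At $(x^\circ,y^\circ)$ the left side of (5) is nonnegative. The bounded sequence $\Phi_t(x^\circ,y^\circ)$ is thus nondecreasing up to summable errors, and it converges. The left side of (5) then tends to zero, so $F(x_t,y^\circ)\to F(x^\circ,y^\circ)$. It follows that
$$\langle u_t,a(x^\circ)\rangle+\langle w_t,a(y^\circ)\rangle\longrightarrow r_\infty\|a(x^\circ)\|+s_\infty\|a(y^\circ)\|,$$
where the limit is computed along the subsequence defining the cluster point. This is the largest limit allowed by Cauchy–Schwarz. Hence $u_t\to r_\infty a(x^\circ)/\|a(x^\circ)\|$. If $r_\infty>0$, this gives $x_t\to x^\circ$. If $r_\infty=0$, then $x_t$ is constant. The same holds for the second player.

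Finally, $\Phi_t$ now converges uniformly on $\mathcal X\times\mathcal Y$, so the first term on the right of (6) is $o(T)$. The second is $o(T)$ by Kronecker's lemma. $\square$

**Remark A.5.** Inequality (4) and Lemma A.2 do not use (G). If the gradients are bounded by $G$, then $r_{t+1}^2\le r_t^2+\alpha^2G^2$, and likewise for $s_t$. So $N_{T+1}\le2\alpha G\sqrt T$, and the gap is $O(1/\sqrt T)$ along every trajectory of a fixed instance, with or without alternation.

## B Proof of Theorem 3.3

### B.1 The local dynamics

By Definition 3.2, saddle points close to $(x^*,y^*)$ lie in $\mathcal M_x\times\mathcal M_y$ and are critical points of the restriction of $F$. Nondegenerate critical points are isolated, and the set of saddle points is convex. So the saddle point is unique, and Theorem 3.1 gives $(x_t,y_t)\to(x^*,y^*)$. The normal vectors of Lemma A.1(b) tend to $-f^*$ and $g^*$. Hence $(x_t,y_t)\in\mathcal M_x\times\mathcal M_y$ for large $t$.

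We may assume that $r_\infty,s_\infty>0$. Indeed, if $r_\infty=0$, every payoff vector of the first player lies in the polar cone and is orthogonal to $a(x_1)$. The constant sequence $u_t=a(x_1)$ then satisfies (2) with the same decisions, and we use it instead. The same applies to $s_\infty$.

Take local $C^4$ parametrizations $x=\varphi(\xi)$ and $y=\psi(\zeta)$ of the two manifolds, centered at the saddle point. Write the Hessian of $F(\varphi(\xi),\psi(\zeta))$ at the origin as
$$\begin{pmatrix}H&A\\A^\top&-K\end{pmatrix}.$$
It is nonsingular. Optimality of $x^*$ gives $H\succeq0$, and (G) gives $K\succ0$. A zero-dimensional manifold simply contributes empty blocks.

Consider a step from $x=\varphi(\xi)$ to $x^+=\varphi(\xi^+)$, with $\lambda=r/\|a(x)\|$ and $f=\nabla_xF(\varphi(\xi),\psi(\zeta))$. The equality in Lemma A.1(a) reads
$$(\lambda^+-\lambda)\|a(x^+)\|^2=\langle f+\lambda x^+,x-x^+\rangle.$$
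The normal vector $n^+$ is orthogonal to the tangent space of $\mathcal M_x$ at $x^+$. Therefore

$$D\varphi(\xi^+)^\top\Big[f+\lambda(x^+-x)+\frac{\langle f+\lambda x^+,x-x^+\rangle}{\|a(x^+)\|^2}\,x^+\Big]=0.\tag{7}$$

Let $U=D\varphi(0)$, so that $U^\top f^*=0$. The left side of (7) is $C^3$ in $(r,\xi,\zeta,\xi^+)$, and for every $r$ it vanishes when $(\xi,\zeta,\xi^+)=0$. At that point $\langle f,x-x^+\rangle$ vanishes to second order. The linear part of (7) is thus $H\xi+A\zeta+P(r)(\xi^+-\xi)$, where
$$P(r)=\nabla^2_\xi\langle f^*,\varphi(\xi)\rangle\big|_{\xi=0}+\frac r{\|a(x^*)\|}\,U^\top\Big(I-\frac{x^*x^{*\top}}{\|a(x^*)\|^2}\Big)U.$$
The first term is positive semidefinite because $x^*$ minimizes $\langle f^*,\cdot\rangle$ over $\mathcal X$. So $P(r)$ is positive definite and increasing in $r>0$. In the same way, the second player's equation has linear part $K\zeta-A^\top\xi^++Q(s)(\zeta^+-\zeta)$, with $Q(s)$ positive definite and increasing in $s>0$. The appearance of $\xi^+$ here is due to alternation.

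Let $\omega_t=(\xi_t,\zeta_t)$, $\tau_t=(r_t,s_t)$ and $\tau_\infty=(r_\infty,s_\infty)$. The implicit function theorem gives a $C^3$ map $\mathcal T$, defined near $(\tau_\infty,0)$, such that
$$\mathcal T(\tau,0)=0,\qquad\omega_{t+1}=\mathcal T(\tau_t,\omega_t)\quad\text{for large }t.$$
Its Jacobian $J=J(\tau)=D_\omega\mathcal T(\tau,0)$ satisfies

$$B(J-I)=-W,\qquad B(J+I)=S,\tag{8}$$

where
$$B=\begin{pmatrix}P&0\\-A^\top&Q\end{pmatrix},\qquad W=\begin{pmatrix}H&A\\-A^\top&K\end{pmatrix},\qquad S=\begin{pmatrix}2P-H&-A\\-A^\top&2Q-K\end{pmatrix}.$$
The matrices $B$ and $W$ are invertible, hence so is $J-I$. The matrix $S$ is symmetric and increasing in $\tau$.

### B.2 A monotone quadratic form

The matrix $J(\tau_\infty)$ need not be stable, so we use an indefinite form in the manner of Chetaev's instability theorem. It combines the energy $S$, familiar from alternating gradient descent-ascent [4], with a second form that is positive on the $(-1)$-eigenspace.

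**Lemma B.1.** *There are symmetric matrices $\Lambda(\tau)$, smooth in $\tau$, and a constant $C_0$ with the following property. For all $\tau\le\tau_\infty$ (componentwise) close to $\tau_\infty$ and all vectors $d$, writing $e=(J+I)d$,*

$$(Jd)^\top\Lambda(Jd)\ge d^\top\Lambda d+\|e\|^2,\qquad\|d\|^2\le C_0\big(\max\{d^\top\Lambda d,0\}+\|e\|^2\big).\tag{9}$$

*Proof.* Let $D=\operatorname{diag}(H,K)$, the symmetric part of $W$.

*Step 1: $D+J^\top DJ\succ0$.* Suppose that $v=(\xi,\zeta)$ satisfies $Dv=DJv=0$. Then $\zeta=0$ and $H\xi=0$, so $Jv=(\xi,Q^{-1}A^\top\xi)$. Now $DJv=0$ gives $A^\top\xi=0$. Hence $Wv=0$ and $v=0$.

*Step 2: the energy decreases.* By symmetry of $S$ and (8),
$$(Jd)^\top S(Jd)-d^\top Sd=e^\top S(J-I)d=e^\top B(J-I)e=-e^\top De.$$
Let $\tilde S=S+J^\top SJ$. Applying this identity to $d$ and to $Jd$, and using Step 1, we get
$$(Jd)^\top\tilde S(Jd)-d^\top\tilde Sd=-e^\top(D+J^\top DJ)e\le-c_1\|e\|^2,$$
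with $c_1>0$ uniform near $\tau_\infty$.

*Step 3: $d^\top Sd\le C_1\|e\|^2$.* We have $S(\tau)\preceq S(\tau_\infty)$. Sort the eigenvalues of both matrices. By Weyl's inequality, those of $S(\tau)$ that correspond to nonpositive eigenvalues of $S(\tau_\infty)$ are nonpositive. By continuity, the others exceed some $c_2>0$. Thus $d^\top Sd\le\|Sd\|^2/c_2=\|Be\|^2/c_2$. This is where we use $\tau\le\tau_\infty$.

*Step 4: the second form.* Let $\Pi=\operatorname{diag}(I,0)$ and
$$Z=B^\top-\Pi S=\operatorname{diag}(H-P,Q).$$
This matrix is symmetric. Using $Jd-d=e-2d$, then $Sd=Be$, then Step 3,
$$(Jd)^\top Z(Jd)-d^\top Zd=e^\top Z(e-2d)=e^\top Ze-2d^\top Sd+2e^\top\Pi Be\ge-C_2\|e\|^2.$$
Set $\Lambda=Z-\frac{C_2+1}{c_1}\tilde S$. The first inequality in (9) follows.

*Step 5: positivity.* At $\tau=\tau_\infty$, let $d\ne0$ satisfy $Jd=-d$. Then $Sd=0$ and $d^\top\tilde Sd=0$. Since $2B=S+W$,
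$$d^\top\Lambda d=d^\top Bd=\tfrac12d^\top Dd=\tfrac14d^\top(D+J^\top DJ)d>0.$$
So $\max\{d^\top\Lambda d,0\}+\|e\|^2$ is positive on the unit sphere at $\tau_\infty$. Compactness and continuity give the second inequality in (9). $\square$

### B.3 End of the proof

We apply the form to the increments of the trajectory, because the quadratic terms of $\mathcal T$ then cancel along a period-two oscillation. Let
$$J_t=J(\tau_t),\qquad d_t=\omega_{t+1}-\omega_t,\qquad e_t=(J_t+I)d_t,\qquad m_t=\tfrac12(\omega_t+\omega_{t+1}).$$
All estimates below hold for large $t$.

Since $d_t=(J_t-I)\omega_t+O(\|\omega_t\|^2)$, the norms $\|d_t\|$ and $\|\omega_t\|$ are comparable. Since $M_T$ is bounded, $\sum_t\|d_t\|^2<\infty$. The quantities $\gamma_t^x$ and $\gamma_t^y$ vanish to second order, so Lemma A.1(d) gives $\|\tau_{t+1}-\tau_t\|=O(\|d_t\|^2)$.

Multiplying $2m_t=(J_t+I)\omega_t+O(\|d_t\|^2)$ by $J_t-I$ gives $2(J_t-I)m_t=e_t+O(\|d_t\|^2)$. Hence
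$$\|m_t\|=O(\|e_t\|+\|d_t\|^2).$$
We also have $D_\tau\mathcal T(\tau,\omega)=O(\|\omega\|)$. A Taylor expansion around $m_t$ now yields
$$\begin{aligned}d_{t+1}&=\mathcal T(\tau_t,\omega_{t+1})-\mathcal T(\tau_t,\omega_t)+O(\|d_t\|^3)\\&=D_\omega\mathcal T(\tau_t,m_t)\,d_t+O(\|d_t\|^3)\\&=J_td_t+O\big(\|d_t\|\|e_t\|+\|d_t\|^3\big).\end{aligned}$$

Let $q_t=d_t^\top\Lambda(\tau_t)d_t$. Lemma B.1 applies because $\tau_t$ increases to $\tau_\infty$. Its first inequality gives
$$q_{t+1}\ge q_t+\|e_t\|^2-O\big(\|d_t\|^2\|e_t\|+\|d_t\|^4\big)\ge q_t+\tfrac12\|e_t\|^2-O(\|d_t\|^4).$$
Bound one factor $\|d_t\|^2$ by the second inequality, and use $d_t\to0$. There are then $C_3$ and $t_0$ such that, for all $t\ge t_0$, we have $C_3\|d_t\|^2\le\frac12$ and

$$q_{t+1}\ge q_t+\tfrac14\|e_t\|^2-C_3\|d_t\|^2\max\{q_t,0\}.\tag{10}$$

Suppose that $q_t>0$ for some $t\ge t_0$. By (10), every later value is at least $q_t\prod_{j\ge t}(1-C_3\|d_j\|^2)$. This product is positive because $\sum_j\|d_j\|^2<\infty$. That contradicts $q_j\to0$.

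Therefore $q_t\le0$ for all $t\ge t_0$. Inequalities (9) and (10) give
$$0\le-q_{t+1}\le-q_t-\frac{\|d_t\|^2}{4C_0}.$$
Since $|q_t|=O(\|d_t\|^2)$, the sequence $|q_t|$ decays geometrically. The same display gives $\|d_t\|^2\le4C_0|q_t|$, so $\|d_t\|$ and $\|\omega_t\|$ decay geometrically too.

It follows that $\sum_tt\,\|(x_t,y_t)-(x^*,y^*)\|$ is finite, so $(\bar x_T,\bar y_T)$ is within $O(1/T^2)$ of the saddle point. The gap is Lipschitz and vanishes there. This proves Theorem 3.3. $\square$

**Remark B.2.** Suppose that the growth condition holds for the first player instead. In Lemma A.4, exchange the players. Under alternation, the sum $\sum_{t\le T}\mu\|x_{t+1}-x^*\|^p$ then appears. It is at most $\Gamma_T+\Omega$, which changes only the constants. In Appendix B we now have $H\succ0$ and $K\succeq0$, and only Step 1 changes. There $Dv=0$ gives $\xi=0$ and $K\zeta=0$. Then $DJv=0$ gives $A\zeta=0$, so again $Wv=0$.

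## C Proof of Theorem 3.4

### C.1 The exponent

Let $\mathcal X=[-1,1]$ and
$$\mathcal Y=\{(b,k):|b|^p/(4p)\le k\le k_0\},\qquad F(x,(b,k))=xb-k.$$
Choose $k_0$ so that the corners $(\pm b_0,k_0)$ have norm one. Then $k_0<1/8$. The gradients are $f=b$ and $g=(x,-1)$. The origin is the unique saddle point, and (G) holds with exponent $p$.

Start at $x_1=0$ and $y_1=(b_0,k_0)$. Then $x_2=-1$ and $r_2,s_2>0$. Write $u=\lambda a(x)$ and $w=\nu a(y)$. A superscript $+$ denotes the next iteration. Let $v$ be the second player's payoff vector and $n^+$ its normal vector from Lemma A.1(b). Note that $\|w^+-w\|\le\|v\|\le2$, so $n^+$ is bounded.

**The second player stays on the arc $k=|b|^p/(4p)$.** Let $y$ be on the arc, with outer normal $n=(\operatorname{sgn}(b)|b|^{p-1}/4,-1)$. The vector $(-\langle n,y\rangle,n)$ lies in the polar cone and is orthogonal to $w$. Its inner product with $v$ is
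$$\langle n,g\rangle+\langle n,y\rangle\langle g,y\rangle\ge\tfrac34-\tfrac{\sqrt2}4>0.$$
So $w+v$ is outside the cone, and $y^+$ is a boundary point of $\mathcal Y$. If $y^+$ were in the relative interior of the top edge, then $n^+_2\ge0$ would give $\nu^+k_0-\nu k\le-1$. This is impossible, since $\nu^+k_0-\nu k\ge(\nu^+-\nu)k\ge-1/4$.

From now on $t\ge2$, and the constants in $\lesssim$ and $\asymp$ depend only on $p$. Lemma A.3 and (4) give $r_t\asymp s_t\asymp N_t\asymp N_{t+1}$. Set
$$\delta=x^2+b^2,\qquad Z=N-\lambda-\nu=\lambda(\|a(x)\|-1)+\nu(\|a(y)\|-1).$$
Then $Z\asymp N\delta$. If $|x^+|<1$, Lemma A.1(b) gives

$$\lambda^+x^+=\lambda x-b,\qquad\nu^+b^+=\nu b+x-n_1^+,\qquad\lambda^++\nu^+=\lambda+\nu+k+\langle n^+,y^+\rangle.\tag{11}$$

On the arc, including at its endpoints, $|n_1^+|\lesssim|b^+|$ and $\langle n^+,y^+\rangle\lesssim k^+$.

**First estimate: $\delta^+\asymp\delta$.** Parts (c) and (d) of Lemma A.1 give
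$$|x^+-x|^2\lesssim|b|\,|x^+-x|,\qquad\|y^+-y\|^2\lesssim|x|\,|b^+-b|+k.$$
Since $k\le b^2$, this gives $\delta^+\lesssim\delta$. The reverse bound is trivial if $|x^+|=1$. Otherwise, multiply the first two identities of (11) by $x$ and $b$, and add them. This gives $\lambda x^2+\nu b^2\lesssim N\sqrt{\delta\delta^+}$, so $\delta\lesssim\delta^+$.

**Second estimate: $N^+-N\gtrsim\delta/N$.** Let $\Delta=\|u^+-u\|+\|w^+-w\|$. By Lemma A.1(c), it suffices to show that $\delta\lesssim\Delta^2$. If $|x^+|<1$, then (11) gives $|b|\le\Delta$ and $|x|\lesssim\Delta+|b^+|$. Also $\nu^+|b^+-b|\le2\Delta$, and the claim follows. If $|x^+|=1$, then $\delta\gtrsim1$ by the first estimate. Uniqueness of the saddle point and Lemma A.1(a) then give $1\lesssim\operatorname{Gap}(x,y)\le\alpha\Delta$.

**Growth of the regret vectors.** Suppose that $Z/N\le c_0N^{-2/(p-2)}$, with $c_0$ a sufficiently small constant. Then $|x^+|<1$ and $Z/N\le1/2$. The last identity of (11) and the two estimates give
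$$Z^+-Z\ge N^+-N-C\delta^{p/2}\ge\tfrac12(N^+-N).$$
So $Z/N$ does not decrease at such a step. At any other step, it decreases by at most a constant factor. Since $N_t$ is nondecreasing and $\delta_2>0$, induction gives $\delta_t\gtrsim N_t^{-2/(p-2)}$. By the second estimate, $N_{t+1}-N_t\gtrsim N_t^{-p/(p-2)}$. Hence
$$N_t\gtrsim t^\beta,\qquad\beta=\frac{p-2}{2p-2}.$$

Here $\Gamma_T=\sum_{t\le T}k_t$ and $V_T=\sum_{t\le T}b_t^2\lesssim T^{1-2/p}\Gamma_T^{2/p}$. The first inequality of Lemma A.4 therefore gives $\Gamma_T\gtrsim T^{p\beta-(p-2)/2}=T^\beta$ for large $T$. Appendix A gives $\Gamma_T\lesssim T^\beta$. So $\Gamma_T-\Gamma_{\lfloor\eta T\rfloor}\gtrsim T^\beta$ for a small fixed $\eta>0$, and
$$\operatorname{Gap}(\bar x_T,\bar y_T)\ge F(\bar x_T,0)-F(0,\bar y_T)=\frac2{T(T+1)}\sum_{t\le T}t\,k_t\gtrsim T^{\beta-1}.\qquad\square$$

### C.2 The logarithm

We build a cycle along which both players observe zero gradients. We then use scale invariance to steer them along it with a very small perturbation.

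**The cycle.** Let $q=1-1/T$, so that $q^T\ge1/3$. Define
$$x_t=q^{t-1}\ \ (t\text{ odd}),\qquad x_t=-\tfrac12q^{t-1}\ \ (t\text{ even}),\qquad y_t=x_{t+1}/q^2.$$
These points lie in $\mathcal X=[-q/2,1]$ and $\mathcal Y=[-1/(2q),1]$.

Fix a smooth function $\phi$ with $\frac14\le\phi''\le4$ and $\phi'(0)=0$, such that $\phi'(x)=x/2$ for $x\ge1/6$ and $\phi'(x)=2x$ for $x\le-1/6$. Let
$$F_0(x,y)=\phi(x)/q+xy-q^2y^2/2.$$
For $t\le T+1$ we have $|x_t|\ge1/6$. Hence, for $t\le T$,
$$\partial_xF_0(x_t,y_t)=0,\qquad\partial_yF_0(x_{t+1},y_t)=0.$$

**Steering.** We choose numbers $f_t,g_t$ for which (2) produces these decisions. Take $f_1=g_1=1$. The payoff vectors are $(1,-1)$ and $(1/(2q),1)$. Their projections lie on the rays of $a(x_2)$ and $a(y_2)$, with norms in $[1,2]$.

For $t\ge2$, as $f_t$ ranges over $\mathbb R$, the payoff vector ranges over the line orthogonal to $u_t$. Both intervals lie in $[-5/9,1]$, so the cosine of the angle between any two lifted decisions is at least $2/9$. Some $f_t$ therefore puts $u_{t+1}$ on the ray of $a(x_{t+1})$, with $r_{t+1}\le5r_t$. It satisfies $|f_t|\le r_{t+1}\le5^t$. Choose $g_t$ in the same way.

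**The instance.** The $2T$ points $(x_t,y_t)$ and $(x_{t+1},y_t)$, for $t\le T$, are at distance at least $1/(6T)$ from each other and from the origin. A sum of disjoint bump functions gives a smooth $h$, vanishing near the origin, with
$$\partial_xh(x_t,y_t)=f_t,\qquad\partial_yh(x_{t+1},y_t)=g_t,\qquad\|\nabla^2h\|\le CT5^T,$$
where $C$ is an absolute constant. Let $F=F_0+\varepsilon h$ with $\varepsilon=1/(8CT5^T)$. It satisfies the stated derivative bounds, and its saddle point is the origin.

Multiplying all losses by $\varepsilon$ does not change the decisions produced by (2). By induction, alternating CBA⁺ on $F$, started at $(x_1,y_1)$, observes $\varepsilon f_t$ and $\varepsilon g_t$ and follows the cycle for $T$ iterations. Moreover $\rho\ge\varepsilon$, so $\log(1/\rho)=O(T)$.

Finally, $x_t=q^{t-1}\big(\frac14+\frac34(-1)^{t-1}\big)$. The numbers $tq^{t-1}$ are nondecreasing for $t\le T$, so their alternating sum has absolute value at most $T$. Thus
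$$\bar x_T\ge\frac1{12}-\frac3{2(T+1)}\ge\frac1{24},\qquad\operatorname{Gap}(\bar x_T,\bar y_T)\ge F(\bar x_T,0)-F(0,0)\ge\frac{\bar x_T^2}{16}\ge10^{-4}.\qquad\square$$

## D Proofs for Sections 3.1 and 4

*Proof of Lemma 3.5.* By Slater's condition, there is $\nu\ge0$ such that $y^*$ maximizes $\mathcal L(y)=F(x^*,y)-\nu(h(y)-\epsilon)$ over $\mathcal Y_0$, and $\mathcal L(y^*)=F(x^*,y^*)$. The last hypothesis forces $\nu>0$. For $y\in\mathcal Y$,
$$\mathcal L(y^*)\ge\mathcal L\big(\tfrac{y+y^*}2\big)\ge\tfrac12\mathcal L(y^*)+\tfrac12\mathcal L(y)+\nu c\|y-y^*\|^p.$$
Since $\mathcal L(y)\ge F(x^*,y)$, (G) holds with $\mu=2\nu c$. $\square$

*Proof of Corollary 4.1.* Let $\bar\ell\ne0$ be the projection of $(\ell_i(x^*))_i$ onto $\mathbf 1^\perp$. Then $y^*=y_0+\epsilon\bar\ell/\|\bar\ell\|$, and for $y\in\mathcal Y$,
$$F(x^*,y^*)-F(x^*,y)=\langle\bar\ell,y^*-y\rangle\ge\frac{\|\bar\ell\|}{2\epsilon}\|y-y^*\|^2.$$
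Rescaling and the affine parametrization of $\mathcal Y$ change only the constants $L$ and $\mu$. So Theorem 3.1 gives (a).

For (b), every $y\in\mathcal Y$ has positive entries and the features span $\mathbb R^n$. Thus $\nabla^2_{xx}F\succ0$, and the worst-case loss is strictly convex. If $f^*=0$, then $x^*$ minimizes the worst-case loss over $\mathbb R^n$, so by assumption it is interior to $\mathcal X$. We then take $\mathcal M_x$ to be the open ball. If $f^*\ne0$, we take the sphere. Since $\bar\ell\ne0$, we take $\mathcal M_y$ to be a sphere as well.

The first property of Definition 3.2 holds for these choices. In the notation of Appendix B,
$$H=U^\top\nabla^2_{xx}F(x^*,y^*)\,U+\nabla^2_\xi\langle f^*,\varphi(\xi)\rangle\big|_{\xi=0}\succ0,\qquad K\succ0.$$
So the restricted Hessian is nonsingular, the saddle point is regular, and Theorem 3.3 applies. $\square$
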